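# CURVATURE AND THE LEARNABILITY OF INTRINSIC DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iso-depth ranks anomalies by flattening a manifold and computing halfspace depth in the flat coordinates. Its population target has a coordinate-free description: the least probability mass whose removal leaves a point outside the closed geodesic convex hull of the rest. This description also makes sense on curved manifolds. Among uniquely geodesic manifolds, we determine exactly where it can be learned without distributional assumptions.

In dimension $d\le2$, or in constant curvature, the depth can be estimated at rate $n^{-1/2}$. On every other manifold, the minimax error is at least $1/12$ for every sample size, even when the geometry is known. No test can then reliably distinguish a point of depth nearly $1/6$ from a point outside the convex hull of the support. The proof shows that small convex hulls are governed by the heat equation. Bounded densities restore consistency, with rate $n^{-2/(d+1)}$ for $d\ge4$. This is close to the best general rate: there are metrics arbitrarily near the flat one for which no estimator improves on $n^{-2/d-o(1)}$.

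## 1 INTRODUCTION

An observation can lie on the data manifold and still be far from the center of the distribution. Anonymous (2027) proposes Iso-depth to detect such observations. The method recovers intrinsic coordinates with ISOMAP and computes the halfspace depth of Tukey (1975) in those coordinates. Its analysis assumes that the manifold is isometric to a convex Euclidean domain. The sampling error is then $O_p(n^{-1/2})$ for every distribution, and the remaining work concerns geometry recovery and prediction. That paper lists flatness as a limitation and suggests that the method stays meaningful when flatness is approximate. We ask whether intrinsic halfspace depth can be learned without flatness, by any method.

Several depths are available on curved spaces. Dai & Lopez-Pintado (2023) replace halfspaces by Voronoi cells of two sites, Louvet & Paindaveine (2026) anchor one site at the query point, and Jiang et al. (2026) use horoballs. Louvet & Paindaveine obtain distribution-free $n^{-1/2}$ bounds on several spaces. They also show that, among complete manifolds, the first two depths always agree only on Euclidean spaces, spheres and hyperbolic spaces. Each of these constructions selects a special family of sets. We use all geodesically convex sets, as Cerdeira & Silva (2021) do on graphs, and call the result *geodesic depth*. It equals population Iso-depth in the flat case.

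The closest earlier obstructions are geometric. By Beltrami's theorem, only constant curvature permits coordinates in which all geodesics are straight. This rules out exact flattening but says nothing about other estimators. Lytchak & Petrunin (2022) show that, for generic metrics in dimension at least three, convex hulls of finite sets typically fail to be closed. Bhusal et al. (2026) construct particular metrics whose balls have infinite VC dimension. Neither kind of result gives a lower bound for depth. Depth uses closed hulls, and Euclidean depth is easy to estimate although Euclidean convex sets have infinite VC dimension.

Our main result is a dichotomy with no genericity assumption. Geodesic depth is either estimable at the parametric rate or not uniformly estimable at all, and dimension and curvature decide which case occurs. The second case includes positive definite matrices of every size at least two, with the affine-invariant metric. We then show that curvature causes a curse of dimensionality even for bounded densities. All lower bounds give the estimator the true metric, so they also apply when the geometry must be learned.

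## 2 METHODS

### 2.1 POPULATION-LEVEL DEPTH

A *convex manifold* is a $C^\infty$ Riemannian manifold $M$ without boundary in which any two points are joined by exactly one geodesic, and that geodesic is minimizing. Examples are open convex Euclidean domains, Hadamard manifolds, and small balls in any Riemannian manifold. There are no conjugate points, so each $\log_x$ is a diffeomorphism onto an open star-shaped set. We write $d=\dim M$.

A subset is convex if it contains the geodesic between any two of its points. For a Borel probability measure $P$, geodesic depth is

$$D(x,P)=\inf\{P(M\setminus C):\ C\text{ closed and convex},\ x\notin C\}.\tag{1}$$

Let $D_H$ denote Euclidean halfspace depth. Suppose a homeomorphism $\phi$ maps $M$ onto an open convex subset of $\mathbb R^d$ and takes geodesics to line segments. Then

$$D(x,P)=D_H\big(\phi(x),P\circ\phi^{-1}\big).\tag{2}$$

Indeed, a closed convex set missing a point lies in an open halfspace with that point on its boundary. Conversely, an open halfspace is an increasing union of closed ones. When $\phi$ is an isometry, the right side of (2) is population Iso-depth.

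Definition (1) also has an axiomatic description. It vanishes outside the closed convex hull of $\operatorname{supp}P$, and it is 1-Lipschitz in $P$ for total variation. It is the largest $[0,1]$-valued score with these two properties, because $P(\cdot\mid C)$ is at total variation distance $P(M\setminus C)$ from $P$.

### 2.2 SAMPLE-LEVEL ESTIMATION

Let $X_1,\dots,X_n$ be i.i.d. from $P$, with empirical measure $P_n$. For a class $\mathcal P$ of distributions, define

$$\mathcal R_n(\mathcal P)=\inf_{\hat D}\ \sup_{x\in M,\ P\in\mathcal P}\mathbb E\big|\hat D(x)-D(x,P)\big|.$$

The estimator may use $M$ and its metric. We write $\mathcal R_n$ when $\mathcal P$ contains all distributions. Expectations of suprema are outer expectations.

## 3 CONVERGENCE RATE

**Theorem 1 (Dichotomy)** *Let $M$ be a convex manifold.*

1. *If $d\le2$ or $M$ has constant sectional curvature, then, for a universal constant $c$ and every $P$,*
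$$\mathbb E\sup_{x\in M}|D(x,P_n)-D(x,P)|\le c\sqrt{d/n}.$$
2. *Otherwise, $\mathcal R_n\ge1/12$ for every $n$.*

The second assertion follows from a statement about anomaly detection at one point.

**Theorem 2 (Deep points that appear exterior)** *Suppose the sectional curvatures of a convex manifold at $x$ are not all equal. Fix $0<\alpha<1/6$, $\eta\in(0,1)$, $n\ge1$ and a neighborhood of $x$. There are a distribution $P$ and a random distribution $Q$, with $C^\infty$ densities supported in that neighborhood, such that*

1. *$D(x,P)\ge\alpha$, but $x$ lies outside the closed convex hull of any $n$ points of $\operatorname{supp}P$;*
2. *$x$ lies outside the closed convex hull of $\operatorname{supp}Q$, for every realization of $Q$;*
3. *$\operatorname{TV}(P^{\otimes n},\mathbb E\,Q^{\otimes n})\le\eta$.*

In Euclidean space, any point of positive depth lies in the hull of $d+1$ support points. In Theorem 2, the empirical depth is zero with probability one. The result also limits what another embedding, or another definition of depth, can achieve.

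**Corollary 3** *Let $M$ be a convex manifold of nonconstant curvature, with $d\ge3$.*

1. *For every $m$ and every measurable $\phi:M\to\mathbb R^m$,*
$$\sup_{x,P}\big|D(x,P)-D_H(\phi(x),P\circ\phi^{-1})\big|\ge1/12.$$
2. *Let a score $S(x,P)\in[0,1]$ vanish outside the closed convex hull of $\operatorname{supp}P$, and suppose its minimax risk tends to zero. Then $\inf\{S(x,P):D(x,P)\ge\alpha\}=0$ for every $\alpha<1/6$.*

The proof of Theorem 2 magnifies a box with sides $\varepsilon,\dots,\varepsilon,\varepsilon^3$ around $x$. In a suitable three-dimensional slice, the geodesics converge to curves on which $s$ and $y$ are affine and $h''=y\,s'^2$. This limit is the same for every curvature tensor covered by the theorem. If a set is convex for these curves, the Legendre transforms of its sections form a supersolution of the heat equation.

We place three atoms in this slice and add a curve of points at distance $\delta$ below their hull. Any fixed fraction of the curve lowers the hull near $x$ by order $\delta$, because Brownian motion hits the corresponding set with positive probability. Any $k$ points of the curve lower it by only $O(k\delta^{5/4})$. We put $x$ between these two levels. Appendix B contains the proof.

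## 4 GEODESIC DEPTH FOR BOUNDED DENSITIES

The distributions in Theorem 2 become more concentrated as $n$ grows. To exclude this, let $\mathcal P(K,\Lambda)$ contain the distributions supported in a compact set $K\subset M$ with density at most $\Lambda$ relative to volume.

**Theorem 4 (Upper bound)** *On every convex manifold, uniformly over $P\in\mathcal P(K,\Lambda)$,*

$$\mathbb E\sup_x|D(x,P_n)-D(x,P)|=\begin{cases}O(n^{-1/2}\log n),&d=3,\\ O(n^{-2/(d+1)}),&d\ge4.\end{cases}$$

This bound adapts the classical entropy estimate for convex sets (Bronshtein, 1976). In flat space it is wasteful, since only halfspaces matter in (1). An arbitrarily small amount of curvature can make it nearly sharp.

**Theorem 5 (Curse of dimensionality)** *Let $d\ge3$. Every $C^\infty$ neighborhood of the Euclidean metric on $\mathbb R^d$ contains a metric with the following property. Some ball $M$ is a convex manifold, and there are $K\subset M$ and $\Lambda$ such that, for every $\gamma>0$ and all large $n$,*

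$$\mathcal R_n\big(\mathcal P(K,\Lambda)\big)\ge n^{-2/d-\gamma}.$$

The metric, $K$ and $\Lambda$ do not depend on $n$. For $d\ge5$, the parametric rate therefore fails even with known geometry and bounded density. The proof builds a convex hypersurface on which a diffusion carries the influence of many thin tubes to one query point. The depth depends on how many tubes carry mass, while each tube receives too few observations to reveal this. Appendix C proves both theorems.

## 5 CONCLUSION AND LIMITATIONS

The distribution-free sampling bound behind Iso-depth extends to all uniquely geodesic surfaces and to constant curvature. It extends to no other convex manifold, whatever embedding or estimator is used. On the remaining manifolds, one must restrict the distribution or change the target, and Corollary 3 states a cost of changing the target.

The results are worst-case statements and do not assess Iso-depth as a practical score. We do not claim that $1/12$ is optimal. For bounded densities and $d\ge4$, the worst exponent over smooth metrics lies between $2/(d+1)$ and $2/d$, and we have not closed this gap. Theorem 5 concerns constructed metrics. The bounded-density rate on a given space, such as positive definite matrices, may be faster.

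## REFERENCES

Anonymous. Iso-depth learning for anomaly detection. Submitted to ICLR, 2027.

G. Bhusal, D. Do, E. Merkurjev, K. Miller, and S. Wojtowytsch. VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337, 2026.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

J. O. Cerdeira and P. C. Silva. A centrality notion for graphs based on Tukey depth. *Applied Mathematics and Computation*, 409, 2021.

X. Dai and S. Lopez-Pintado. Tukey's depth for object data. *Journal of the American Statistical Association*, 118, 2023.

R. Jensen. The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations. *Archive for Rational Mechanics and Analysis*, 101, 1988.

Y. Jiang, X. Chang, and C. Mostajeran. Horospherical depth and Busemann median on Hadamard manifolds. arXiv:2604.18242, 2026.

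G. Louvet and D. Paindaveine. Halfspace depth on metric spaces: Axioms and geometry. arXiv:2612.28949, 2026.

A. Lytchak and A. Petrunin. About every convex set in any generic Riemannian manifold. *Journal für die reine und angewandte Mathematik*, 782, 2022.

D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, second edition, 2006.

A. M. Oberman. The convex envelope is the solution of a nonlinear obstacle problem. *Proceedings of the American Mathematical Society*, 135, 2007.

J. W. Tukey. Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians*, volume 2, 1975.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, 47, 2019.

## A BACKGROUND

The proofs use several established devices. Oberman (2007) describes Euclidean convex envelopes by a degenerate equation and by stochastic control. The partial Legendre transform is a classical way to linearize Monge–Ampère equations. Sup-convolution comes from viscosity theory (Jensen, 1988), and the moment-matching priors follow the approach to support-size estimation in Wu & Yang (2019).

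We also need two standard separation facts.

**Lemma 6** *Let $C$ be a closed convex subset of a sufficiently small closed ball about $x$. If $0$ lies in the linear convex hull of $\log_xC$, then $x\in C$.*

**Proof** Suppose $x\notin C$, and let $q\in C$ be nearest to $x$. For $c\in C$, consider $d_M(\cdot,c)^2$ along the geodesic from $q$ to $x$. Its initial derivative is $-2\langle\log_qx,\log_qc\rangle\ge0$, by minimality of $q$. The function is strictly convex in a small ball, so its final derivative $2\langle\log_xq,\log_xc\rangle$ is positive. Thus $\log_xC$ lies in an open halfspace with $0$ on its boundary. ∎

**Lemma 7** *Work in a chart with Euclidean norm $|\cdot|$. Suppose that geodesics from $q$ to $c$, parametrized on $[0,1]$, have initial velocity within $|c-q|^2/(2\rho)$ of $c-q$. Let $q$ be a Euclidean nearest point of a convex set $C$ to $y\notin C$, and put $\nu=(y-q)/|y-q|$. Then the open ball with center $q+\rho\nu$ and radius $\rho$ misses $C$.*

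**Proof** For $c\in C$, the initial velocity has nonpositive inner product with $\nu$. Hence $\langle\nu,c-q\rangle\le|c-q|^2/(2\rho)$, which is the assertion. ∎

By the geodesic equation, the hypothesis holds for some $\rho>0$ on any convex region that is relatively compact in the chart. Taking limits gives an exterior ball of radius $\rho$ at every boundary point of a closed convex set.

## B PROOF OF THE DICHOTOMY

### B.1 THE LEARNABLE CASES

For a class of sets of VC dimension $V$, we have $\mathbb E\sup|P_n-P|\le c\sqrt{V/n}$ (van der Vaart & Wellner, 1996). It suffices to express $1-D(x,P)$ as a supremum over part of one class with $V\le d+1$.

*Constant curvature.* This case includes $d=1$. Since $M$ is simply connected, it has a local isometry into the simply connected space form. In nonpositive curvature, this map is injective and has convex image, because it sends geodesics to geodesics. In positive curvature, geodesics of $M$ are shorter than a half great circle, since there are no conjugate points. The map is again injective. The cone over its image is open, convex and misses the origin, so the image lies in an open hemisphere. The identity, the Klein model or central projection now gives a map $\phi$ satisfying (2). Halfspaces have VC dimension $d+1$.

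*Surfaces.* A maximal geodesic divides $M$ into two open half-planes, as normal coordinates at one of its points show. Any other geodesic meets it at most once, and transversally. Open and closed half-planes are therefore convex.

Let $C$ be convex with $x\notin C$. No two directions from $x$ to $C$ are opposite. The segment between two points of $C$ avoids $x$ and stays in the sector they span, which is an intersection of closed half-planes. It therefore meets every intermediate ray from $x$. Consequently, the directions to $C$ lie in a half-open semicircle. Approximating it by open semicircles gives $P(C)\le\sup_HP(H)$, where $H$ ranges over open half-planes with $x$ on the boundary.

Conversely, a compact subset of such an $H$ lies in a sector of angle less than $\pi$. Take one point very near $x$ on each edge of the sector. The geodesic through these points bounds a closed half-plane that contains the compact set and misses $x$. By inner regularity, $1-D(x,P)=\sup_HP(H)$.

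Suppose half-planes shatter four points $a,b,c,e$. Then $a,b,c$ lie in a convex set missing $e$. After relabeling, the ray from $e$ through $b$ meets $[a,c]$ at some point $m$. If $m\in[e,b]$, then $\{e,b\}$ cannot be separated from $\{a,c\}$. Otherwise $b\in[e,m]$, and $b$ cannot be separated from the other three. Thus $V\le3$, proving Theorem 1(1). ∎

### B.2 STEP 1: THE LIMITING GEOMETRY

Let $x$ be as in Theorem 2, and let $R$ be the curvature tensor at $x$. Some Jacobi operator $R(\cdot,e_1)e_1$ is not scalar on $e_1^\perp$. Otherwise, planes sharing a line would have equal curvature, and hence all planes would. Choose an orthonormal basis with $\langle R(e_2,e_1)e_1,e_d\rangle\ne0$. Rotating $e_1,e_2$ in their plane leaves $R(e_2,e_1)$ unchanged, so we may arrange that

$$\lambda:=\langle R(e_2,e_1)e_1,e_d\rangle\ne0,\qquad\langle R(e_2,e_1)e_2,e_d\rangle=0.$$

Write points of $\mathbb R^d$ as $(\zeta,h)$, where $\zeta=(s,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-3}$ is identified with a vector in $e_d^\perp$. For a constant $\kappa>0$ chosen below, use the chart

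$$\iota_\varepsilon(\zeta,h)=\exp_x\big(\varepsilon\zeta+\lambda\varepsilon^3(s^2y/6-h-\kappa)e_d\big).$$

The point $x$ corresponds to $o=(0,-\kappa)$.

**Lemma 8** *Consider geodesics on $[0,1]$ whose endpoints lie in a fixed bounded set in this chart. As $\varepsilon\to0$, the curves and their velocities $v=(\zeta',h')$ stay bounded, and*

$$\zeta''=O(\varepsilon)|v|^2,\qquad h''=y\,s'^2+\Delta+O(\varepsilon)|v|^2,\qquad\Delta=O\big(|z||\zeta'|^2+|z'||\zeta'|\big).\tag{3}$$

**Proof** In normal coordinates, the geodesic equation is

$$\xi''=-\tfrac23R(\xi,\xi')\xi'+O(|\xi|^2|\xi'|^2).$$

Here $\xi$ and $\xi'$ are $O(\varepsilon)$. Thus $\xi$ is within $O(\varepsilon^3)$, in $C^1$, of the affine path between its endpoints. This proves boundedness.

Substitute $\xi=\varepsilon\zeta+O(\varepsilon^3)$ and $\xi'=\varepsilon\zeta'+O(\varepsilon^3|v|)$. We obtain the estimate for $\zeta''$ and

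$$h''=\tfrac16(s^2y)''+\tfrac{2}{3\lambda}\langle R(\zeta,\zeta')\zeta',e_d\rangle+O(\varepsilon)|v|^2.$$

Collect the curvature terms containing $z$ or $z'$ in $\Delta$. The rest of the inner product is $\lambda(ys'-sy')s'$. Also $(s^2y)''=2ys'^2+4ss'y'+O(\varepsilon)|v|^2$. The terms in $ss'y'$ cancel, giving (3). ∎

A *model curve* is a curve in $\{z=0\}$ on which $s,y$ are affine and $h''=ys'^2$. A subset of $\{z=0\}$ is *model-convex* if it contains the model curve between any two of its points. By Lemma 8, if the endpoints converge to points of $\{z=0\}$ as $\varepsilon\to0$, the geodesics converge uniformly to the model curve joining those points.

### B.3 STEP 2(A): THE EFFECT OF A POSITIVE FRACTION OF POINTS

Let $B$ be Brownian motion with generator $\partial_s^2$. We use the standard fact that, on either exit event from a bounded interval, the exit time has a continuous positive density on $(0,\infty)$. Let $\tau$ be the exit time from $(-1,1)$, and set

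$$u(s,p)=\mathbb E_s\big[(p+\tau-1)_+\mathbf 1\{B_\tau=1\}\big]-a_1(p-s^2/2)-a_2.$$

Choose the constants so that $u(0,0)=u_p(0,0)=0$. The function $u$ is continuous on $[-1,1]\times\mathbb R$, has linear growth, and is convex in $p$. In the open strip it is smooth and satisfies

$$u_{ss}+u_p=0,\qquad u_{pp}>0\ \text{ for }p<1.\tag{4}$$

The inequality holds because $u_{pp}$ is the density, at time $1-p$, of exit through $1$.

Associate a point $(s,y,0,h)$ with the affine function $p\mapsto py-h$ at position $s$. The function $u(-1,\cdot)$ is affine, and $u(1,\cdot)$ is the maximum of two affine functions. These three functions define points $A_1,A_2,A_3$. For $\delta\in(0,1]$ and $q\in J=[1/4,1/2]$, let $G(q)$ be the point at position $s=1/2$ associated with

$$p\mapsto u(\tfrac12,q)+u_p(\tfrac12,q)(p-q)+\delta.\tag{5}$$

**Lemma 9** *For every $\beta>0$ there is $c_\beta>0$, independent of $\delta$, with the following property. Suppose a closed model-convex set $C$ contains $A_1,A_2,A_3$ and $G(q)$ for all $q$ in a Borel set $E\subset J$ of length at least $\beta$. Then $C$ contains a point $(0,h)$ with $h\le-c_\beta\delta$.*

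**Proof** The sets $\{|s|\le1,\ |y|\le Y,\ |h|+Ys^2\le Y'\}$ are model-convex. Intersecting with a large one, we may assume that $C$ is compact. For $|s|\le1$, put

$$U(s,p)=\max\{py-h:(s,y,0,h)\in C\}.$$

The sections are nonempty because $C$ contains the curve from $A_1$ to $A_2$. The function $U$ has linear growth and is uniformly Lipschitz in $p$.

Take points of $C$ at positions $s-r$ and $s+r$, and let $\bar y,\bar h$ be their average coordinates. The midpoint of their model curve is $(s,\bar y,0,\bar h-\bar yr^2/2)$. Therefore

$$U(s,p)\ge\tfrac12U(s-r,p+r^2/2)+\tfrac12U(s+r,p+r^2/2).\tag{6}$$

Thus $U$ is a supermartingale along simple random walk with space step $r$ and time step $r^2/2$. Take $r=1/(2j)$ and stop on leaving $(-1,1)$ or $(-1,1/2)$. As $j\to\infty$, the exit side and exit time converge in law to those of $B$, and the exit times are uniformly integrable. For the corresponding Brownian exit time $\sigma$, optional stopping gives

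$$U(s,p)\ge\mathbb E_sU(B_\sigma,p+\sigma),\qquad s\in\{0,1/2\}.$$

The function $u$ satisfies the same relation with equality.

Since $U\ge u$ at $s=\pm1$, the first interval gives $U\ge u$ at $s=1/2$. By (5), also $U(1/2,q)\ge u(1/2,q)+\delta$ for $q\in E$. The second interval then gives

$$U(0,p)\ge u(0,p)+\delta\,\mathbb P_0(B_\sigma=1/2,\ p+\sigma\in E).$$

For $|p|\le1/8$ we have $E-p\subset[1/8,5/8]$, so the probability is at least a constant times $\beta$. By (4), $u(0,\cdot)$ is nonnegative and is bounded away from zero for $|p|\ge1/8$. Hence $\inf_pU(0,p)\ge c_\beta\delta$.

Model curves in the section $s=0$ are straight, so this section of $C$ is compact and convex in the usual sense. The minimax theorem gives a point of it with $\inf_p(py-h)\ge c_\beta\delta$. This forces $y=0$ and $h\le-c_\beta\delta$. ∎

### B.4 STEP 2(B): THE EFFECT OF FINITELY MANY POINTS

**Lemma 10** *There is a constant $c_0$ such that, for all small $\delta$, all $k\ge1$ and all $q_1,\dots,q_k\in J$, some smooth function $W(s,y)$ on a strip $|s|<1+3\gamma$, with $0<\gamma<1$, satisfies*

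1. *$\nabla^2W(v,v)\ge y\,v_s^2$ for all $v=(v_s,v_y)$;*
2. *$W(s,y)<h$ at $A_1,A_2,A_3$ and at each $G(q_j)$;*
3. *$-c_0k\delta^{5/4}<W(0,0)<0$.*

**Proof** By (4), the affine function (5) is at most $u(1/2,p)$ whenever $|p-q|\ge\rho:=c_1\sqrt\delta$. The constant $c_1$ does not depend on $q\in J$.

Fix a nonzero smooth $\chi\ge0$ with compact support in $\mathbb R\times(2,3)$, and let

$$H(s,p)=\int_0^\infty\mathbb E_s\chi(B_t,p+t)\,dt.$$

This function is smooth and nonnegative, and $H_{ss}+H_p=-\chi\le0$. Scale $\chi$ so that $H(0,p)\ge1$ for $|p|\le1$. The heat kernel bound gives $H(s,p)=O(|p|^{-1/2})$ for $p<0$, uniformly in $s$. Define

$$V(s,p)=u(s,p)+\delta\sum_{j=1}^kH\Big(\frac{s-1/2}{\sqrt\rho},\frac{p-q_j}{\rho}\Big)+\delta^{5/4}\Big(p^2-ps^2+\frac{s^4}{12}+1\Big).$$

The last term solves the equation in (4) and is positive for $|s|\le1$. Thus $V\ge u$ and $V_{ss}+V_p\le0$, and $V$ grows quadratically in $p$. At the position of each listed point, $V$ dominates the associated affine function. Since $q_j\ge1/4$,

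$$V(0,0)=O\big(k\delta\sqrt\rho+\delta^{5/4}\big)=O(k\delta^{5/4}).$$

Set $w(s,y)=\max_p\{py-V(s,p)\}$, which is continuous on $[-1,1]\times\mathbb R$. We have $w\le h$ at the listed points and $-V(0,0)\le w(0,0)\le0$.

In the open strip, a maximizer $p$ satisfies $V_p=y$. Hold this $p$ fixed. Along a model curve through the point, $py-V(s,p)-h$ touches $w-h$ from below, with second derivative

$$-(V_{ss}+y)s'^2=-(V_{ss}+V_p)s'^2\ge0.$$

A continuous function with such a lower support at every point is convex. So $w-h$ is convex along every model curve, and $w$ satisfies property 1 in distributions.

Property 1 is preserved by $w\mapsto a^{-2}w(as,y)$, by convolution with an even probability kernel, and by subtracting a constant. Take $a<1$ close to $1$, use a narrow smooth kernel, and subtract a small constant. The result is $W$. ∎

We now fix the parameters in the order

$$\beta=(1-6\alpha)/4,\qquad k\ge n^2/\eta,\qquad\delta\text{ small with }c_0k\delta^{5/4}<c_\beta\delta/2,\qquad\kappa=c_\beta\delta/2.$$

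Let $A_0=(0,1)$.

**Lemma 11** *There is $r>0$ such that, for all small $\varepsilon$ and all $(q_j)\in J^k$, the image under $\iota_\varepsilon$ of the $2r$-neighborhood of $\{A_0,\dots,A_3,G(q_1),\dots,G(q_k)\}$ lies in a closed convex set missing $x$.*

**Proof** Fix $(q_j)$ and take $W$ from Lemma 10. Consider the seven functions

$$f\in\{W-h,\quad\pm s-1-\gamma,\quad\pm y-Y,\quad\pm h+Ys^2-Y'\}.$$

Choose $Y,Y'$ so that all are negative at the listed points. Put

$$N=\theta|\zeta|^2+\theta^2h^2+\theta^{-3}|z|^2,\qquad C=\{f+N\le0\text{ for all seven }f\}.$$

For small $\theta$, the compact set $C$ contains the listed points in its interior. It misses $o$, because $W(0,0)+\kappa>0$. It lies in a bounded set independent of $\theta$, and $|z|\le2\theta^{3/2}$ on it.

For small $\varepsilon$, Lemma 8 shows that a geodesic between points of $C$ satisfies $|s|\le1+2\gamma$, $|y|\le2Y$ and $|z|\le3\theta^{3/2}$. Along it,

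$$f''\ge-|\Delta|-O(\varepsilon)|v|^2,\qquad|\Delta|=O\big(\theta^{3/2}|\zeta'|^2+\theta^{-3/2}|z'|^2\big),$$

$$N''\ge\big(2\theta-O(\theta^2)\big)|\zeta'|^2+2\theta^2h'^2+2\theta^{-3}|z'|^2-O_\theta(\varepsilon)|v|^2.$$

Take $\theta$ small and then $\varepsilon$ small. Each $f+N$ is convex along the geodesic, so $\iota_\varepsilon(C)$ is convex.

The same set $C$ works, with a positive margin, for all tuples near $(q_j)$. Compactness of $J^k$ makes the margin and the bound on $\varepsilon$ uniform. ∎

### B.5 STEP 3: THE STATISTICAL LOWER BOUND

**Proof of Theorem 2** Let $\mu$ be uniform on the ball of radius $r$ about $A_0$ in $\mathbb R^d$. Let $\nu$ be the law of $G(q)$ for $q$ uniform on $J$, and put

$$P_0=\tfrac16\big(\delta_{A_1}+\delta_{A_2}+\delta_{A_3}+\nu+2\mu\big).$$

Define $Q_0$ by replacing $\nu$ with the empirical measure of $k$ independent draws from $\nu$. Convolve both measures with a smooth kernel supported in the ball of radius $\varepsilon<r$, and push them forward by $\iota_\varepsilon$. Call the results $P_\varepsilon$ and $Q_\varepsilon$.

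Lemma 11 gives assertion 2 and, since $k\ge n$, the second half of assertion 1. To sample from $Q_\varepsilon$, give each observation an independent uniform index in $\{1,\dots,k\}$, to be used if it comes from the empirical component. Given distinct indices, the sample has law $P_\varepsilon^{\otimes n}$. A repeated index has probability at most $n^2/k\le\eta$. This proves assertion 3.

It remains to show that $D(x,P_\varepsilon)\ge\alpha$ for small $\varepsilon$. Otherwise, there are $\varepsilon_j\to0$ and closed convex sets $C_j\not\ni x$ with $P_{\varepsilon_j}(C_j)>1-\alpha$. Intersect them with a fixed small closed ball about $x$. Along a subsequence, their preimages in the charts have a Kuratowski limit $C\subset\mathbb R^d$. This means that every point of $C$ is a limit of points of the preimages, and every cluster point of such a sequence lies in $C$.

By Lemma 8, $C\cap\{z=0\}$ is closed and model-convex. Couple the convolutions as $X+\varepsilon_j\xi$ with $X\sim P_0$. The reverse Fatou lemma gives $P_0(C)\ge1-\alpha$. Hence

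$$A_1,A_2,A_3\in C,\qquad\nu(C)\ge1-6\alpha,\qquad\mu(C)\ge1-3\alpha>1/2.$$

Lemma 9 gives $(0,h_0)\in C$ with $h_0\le-2\kappa$.

Let $T(\zeta,h)=(\zeta,h+\kappa-s^2y/6)$. The image of $\mu$ under $T$ is absolutely continuous and centrally symmetric about $(0,1+\kappa)$. Since $\mu(C)>1/2$, that center is interior to the linear convex hull of $T(C)$. The hull also contains $(0,h_0+\kappa)$, whose last coordinate is negative. Thus $0$ is interior to the hull of $T(C)$, and hence to the hull of finitely many of its points.

The map $\log_x\circ\,\iota_\varepsilon$ is $T$ followed by an invertible linear map. Approximating these finitely many points shows that $0$ lies in the linear convex hull of $\log_xC_j$ for large $j$. Lemma 6 gives $x\in C_j$, a contradiction. ∎

**Proof of Theorem 1(2) and Corollary 3** By Schur's lemma, nonconstant curvature in dimension $d\ge3$ provides a point $x$ as in Theorem 2. Let $S\ge0$ be any score with $S(x,Q)=0$, and let $\hat S$ be an estimator. Integrate $|\hat S-S(x,P)|+|\hat S|\ge S(x,P)$ against the minimum of the two sample laws. This gives

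$$\mathbb E_{P^{\otimes n}}|\hat S-S(x,P)|+\mathbb E\,\mathbb E_{Q^{\otimes n}}|\hat S-S(x,Q)|\ge(1-\eta)S(x,P).\tag{7}$$

Taking $S=D$, $\alpha\uparrow1/6$ and $\eta\downarrow0$ proves $\mathcal R_n\ge1/12$. Taking $\eta=1/2$ and $n\to\infty$ proves Corollary 3(2). Finally, halfspace depth in any fixed embedding has minimax risk $O(\sqrt{m/n})$. The triangle inequality and $n\to\infty$ give Corollary 3(1). ∎

## C PROOFS FOR BOUNDED DENSITIES

### C.1 THE UPPER BOUND

**Proof of Theorem 4** The error is at most $\sup_C|P_n(C)-P(C)|$, over closed convex sets. Cover $K$ by finitely many small closed convex balls $U$. Choose each inside a chart satisfying Lemma 7, with Euclidean diameter at most $\rho/10$. If $C\cap U$ is nonempty, Lemma 7 shows that it is obtained from $U$ by deleting open balls of radius $\rho$ whose boundaries meet $U$.

Group these balls by their normals $\nu$, using a finite $1/10$-net of unit vectors $e$. In the group of $e$, the part of $U$ outside a ball is the part below a graph in direction $e$. The graph functions are defined on a common ball in $e^\perp$ and have uniformly bounded $C^2$ norms. Their infimum is uniformly bounded, Lipschitz and semiconcave. Thus $C\cap U$ is cut out by a bounded number of such functions of $d-1$ variables.

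Uniformly bounded, uniformly Lipschitz convex functions on a ball in $\mathbb R^{d-1}$ have sup-norm entropy $O(v^{-(d-1)/2})$ at scale $v$ (Bronshtein, 1976). Since the densities are bounded, the sets $C$ have $L^1(P)$ bracketing entropy at most $H(v)=c\,v^{-(d-1)/2}$.

Replace each set by the ends of its bracket of size $t$, and chain this finite family over dyadic scales. The increments at scale $v$ are bounded and have variance $O(v)$. Bernstein's inequality gives

$$\mathbb E\sup_C|P_n(C)-P(C)|=O\Big(t+\sum_{\text{dyadic }v\in[t,1]}\Big\{\sqrt{vH(v)/n}+H(v)/n\Big\}\Big).$$

Take $t=n^{-2/(d+1)}$. ∎

### C.2 THE METRIC AND THE DISTRIBUTIONS

The notation from here on is independent of Appendix B. Put $m=d-2$, and write points as $(z,h)$ with $z=(s,t)\in\mathbb R\times\mathbb R^m$. Fix a smooth $b:\mathbb R\to\mathbb R^m$, supported in $(-1,1)$ and equal to $(s,s^2,\dots,s^m)$ near zero. Let

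$$L=\partial_s^2-b(s)\cdot\nabla_t,\qquad A=1+\sup|b|,\qquad\Omega_r=[-6-r,6+r]\times[-A-r,A+r]^m.$$

Take a smooth $0\le\chi\le1$, equal to one on $[-5,5]$ and supported in $(-6,6)$. Let $Z$ be the position at time one of the diffusion with generator $\chi(s)^2L$, started at zero. Its path stays in $\Omega_0$.

We use Hörmander's theorem in its probabilistic form (Nualart, 2006, Section 2.3). It applies to diffusions whose coefficients are smooth with bounded derivatives. If the noise fields and their iterated brackets with each other and with the drift span at the starting point, the law at each positive time has a smooth density. Here those fields include multiples of $\partial_s$ and $b^{(i)}(0)\cdot\nabla_t$ for $1\le i\le m$, which span. So $Z$ has a density bounded by some $\bar q$. Define $a>0$ by $4a=\mathbb P(Z\in[2,3]\times[-A,A]^m)$.

Choose $\Phi$ with $\Phi''=b$, and set

$$g=ds^2+|d(t+\Phi(s))|^2+dh^2+\kappa\big(h^2ds^2-2h|dt|^2\big).$$

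At $\kappa=0$, this metric is Euclidean in the coordinates $(s,t+\Phi(s),h)$. Let $M$ be a ball of fixed large radius containing $K=\Omega_2\times[-1,1]$, and cut off the perturbation far outside $M$. As $\kappa\to0$, the metric tends to the flat one in $C^\infty$ and its convexity radius tends to infinity. Fix any sufficiently small $\kappa\in(0,a]$, so that $M$ is a convex manifold.

For a metric $dh^2+g_h$, the geodesic equations are $h''=\frac12\partial_hg_h(z',z')$ and $z''=-\Gamma_{g_h}(z',z')-h'g_h^{-1}(\partial_hg_h)z'$. On $M$ they give

$$h''=\kappa hs'^2-\kappa|t'|^2,\qquad z''=(0,-b(s)s'^2)+O\big(|h||z'|^2+|h'|(|t'|+|h||s'|)\big).\tag{8}$$

Vertical lines are geodesics. Also, $h$ is concave along geodesics wherever $h<0$, so $\{h\ge-\delta\}$ is convex for $\delta>0$.

Partition $[-A,A]^m$ into $N$ cubes $I_j$ of side $\ell$, and put

$$\delta=\kappa\ell^2,\qquad x=(0,-a\delta),\qquad T_j^-=[2,3]\times I_j\times[-\delta,0],\qquad T_j^+=[2,3]\times I_j\times[0,\delta].$$

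For $\omega\in[0,1]^N$, let $P_\omega$ have coordinate density proportional to $\omega_j$ on $T_j^-$, to $2-\omega_j$ on $T_j^+$, and to $2$ on the rest of $\Omega_2\times[0,1]$. It vanishes elsewhere. The normalizing constant does not depend on $\omega$ or $\ell$. All these distributions lie in one class $\mathcal P(K,\Lambda)$.

### C.3 FULL AND SPARSE FAMILIES OF TUBES

**Lemma 12** *There is $c>0$ such that, for small $\ell$, $D(x,P_\omega)\ge c\,\delta\min_j\omega_j$.*

**Proof** Let a closed convex set $C$ omit volume at most $a\delta/\bar q$ from $(\Omega_2\times[0,1])\cup\bigcup_jT_j^-$. It suffices to prove that $x\in C$. We may assume $C\subset\{h\ge-\delta\}$.

Each boundary point of $C$ in $\Omega_1\times[-\delta,1/2]$ has an exterior ball of fixed radius, by Lemma 7. This ball meets $\Omega_2\times[0,1]$ in volume $O(\delta)$. As $\delta\to0$, any limit of such balls misses the interior of that box. Hence the heights of these boundary points tend uniformly to zero, and the outward normals tend uniformly to the downward vertical.

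It follows that $C$ contains $\Omega_1\times[o(1),1/2]$, a connected set that meets $C$ and misses its boundary. For $z\in\Omega_1$, put $w(z)=\min\{h:(z,h)\in C\}$. Then $-\delta\le w\le o(1)$, and $C$ contains the vertical segment from $w(z)$ to $1/2$. The exterior balls support the graph from below on neighborhoods of uniform size. Thus $w$ is semiconvex and Lipschitz, with $|\nabla w|=o(1)$.

By Alexandrov's theorem, $w$ is twice differentiable almost everywhere. At such a point, take the geodesic tangent to the graph with $z'=\partial_s$. The second derivative of $w(z)-h$ along it is nonnegative. Otherwise a boundary point would lie between two interior points of $C$, whereas the interior of a convex set is convex. By (8), for small $\ell$,

$$Lw\ge\kappa w-O(|w||\nabla w|)\ge\kappa w-\kappa|w|\ge-2\kappa\delta.$$

This holds in distributions, because the singular part of the Hessian of a semiconvex function is nonnegative. Mollify $w$. The commutator with $L$ tends uniformly to zero, since $b$ and $w$ are Lipschitz. Itô's formula therefore gives

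$$w(0)\le\mathbb E\,w(Z)+2\kappa\delta.$$

Let $w_0=-\delta$ on $[2,3]\times[-A,A]^m$ and $w_0=0$ elsewhere. The volume assumption gives $\int_{\Omega_0}(w-w_0)_+\le a\delta/\bar q$. Therefore $\mathbb E\,w(Z)\le-4a\delta+a\delta$. Since $\kappa\le a$, we get $w(0)\le-a\delta$, so $x\in C$. ∎

**Lemma 13** *There is $\eta>0$ such that the following holds for small $\ell$. If $\omega$ is random and $\mathbb P(\omega_j>0)\le\eta$ for each $j$, then $D(x,P_\omega)=0$ with probability at least $3/4$.*

**Proof** Take rescaled translates $0\le f_j(t)\le1$ of one smooth bump, equal to one within distance $2\ell$ of $I_j$ and to zero beyond distance $3\ell$. Their supports have bounded overlap. Choose $A'$ with $|s|\le A'-1$ on $M$. For the diffusion $(S_r,T_r)$ with generator $L$, let $\tau$ be the exit time of $S$ from $(-A',A')$, and set

$$\psi_j(z)=\mathbb E_z\int_0^\tau f_j(T_r)\,dr,\qquad\psi=\sum_{j:\omega_j>0}\psi_j.$$

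Then $L\psi_j=-f_j$ and $0\le\sum_j\psi_j=O(1)$. The diffusion is translation invariant in $t$, so $t$-derivatives pass to $f_j$. The equation then controls the $s$-derivatives. Hence $\psi$ is smooth, $|\nabla_t\psi|+|\psi_{ss}|=O(1/\ell)$, and $|\nabla\psi|=O(1/\ell)$.

While $S\in(1,4)$, the coordinate $T$ is constant. For $s\in[2,3]$ and $t$ within $2\ell$ of $I_j$, it follows that $\psi_j(s,t)\ge(s-1)(4-s)/2\ge1$. Also $\mathbb E\,\psi(0)=O(\eta)$, where the expectation is over $\omega$. Fix $\eta$ so that $\psi(0)\le a/2$ with probability at least $3/4$.

With $\theta=a/(4A'^2)$, define

$$w(s,t)=\max_{\bar t\in\mathbb R^m}\Big\{-\delta\psi(s,\bar t)-\frac\kappa4|t-\bar t|^2\Big\}+\theta\delta(s^2-A'^2).$$

This function is continuous and nonpositive on $M$. If $\omega_j>0$, then $w\le-\delta$ on $[2,3]\times I_j$: use $\psi\ge1$ when $|t-\bar t|\le2\ell$, and the quadratic term otherwise. So the closed set $C=\{h\ge w\}$ contains $\operatorname{supp}P_\omega$. If $\psi(0)\le a/2$, then $w(0)\ge-3a\delta/4$ and $x\notin C$.

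It remains to prove that $C$ is convex. Otherwise, $w-h$ has a positive interior maximum along a nonconstant geodesic. At that point $h<0$. Hold a maximizer $\bar t$ fixed, obtaining a smooth $\tilde w\le w$ with equality at the point. Optimality of $\bar t$ gives $\nabla_t\tilde w=-\delta\nabla_t\psi(s,\bar t)$, so $|\nabla\tilde w|=O(\ell)$.

The function $\tilde w-h$ also has a local maximum there. Thus $h'=\nabla\tilde w\cdot z'$, which forces $z'\ne0$. The Hessian of $\tilde w$ has no mixed $(s,t)$ terms, and (8) gives

$$(\tilde w-h)''=\big(-\delta L\psi(s,\bar t)+2\theta\delta+\kappa|h|\big)s'^2+\frac\kappa2|t'|^2+O\big(\ell|h||z'|^2+\ell^2|z'||t'|\big).$$

Here $L\psi\le0$. The remainder is at most $O(\ell|h|+\ell^3)s'^2+O(\ell)|t'|^2$ in absolute value. Since $\delta=\kappa\ell^2$, the right side is positive for small $\ell$, contradicting the local maximum. ∎

### C.4 THE MINIMAX BOUND

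**Proof of Theorem 5** Fix an integer $k$ with $\gamma k>1$, and take nodes $0=x_0<x_1<\dots<x_{k+1}\le1$. The divided-difference weights $\prod_{j\ne i}(x_i-x_j)^{-1}$ alternate in sign and annihilate polynomials of degree at most $k$. Normalize their absolute values on the even and on the odd nodes. This gives probability measures $\pi_0$ and $\pi_1$ with equal moments through order $k$.

As $x_1\to0$ with the other nodes fixed, only the weights at $x_0$ and $x_1$ diverge. Fix $x_1$ so small that $\pi_0(\{0\})\ge1-\eta$. The measure $\pi_1$ is supported in $[x_1,1]$.

Draw the $\omega_j$ independently from $\pi_0$ or from $\pi_1$. In the first case, $D(x,P_\omega)=0$ with probability at least $3/4$. In the second, $D(x,P_\omega)\ge cx_1\delta$.

Each block $T_j^-\cup T_j^+$ has probability $O(\ell^d)$, independent of $\omega$. The likelihood is a product of polynomials in the individual $\omega_j$, with degrees given by the block counts. The two mixture likelihoods therefore agree whenever every block contains at most $k$ observations. Their total variation distance is at most

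$$O\big(N(n\ell^d)^{k+1}\big).$$

Take $\ell\asymp n^{-(1+\gamma)/d}$. Since $N=O(n^{1+\gamma})$, the distance is $O(n^{1-\gamma k})\to0$.

Compare any estimator with the threshold $cx_1\delta/2$. Under the two priors, the probabilities that its error is at least this threshold sum to at least $3/4-o(1)$. The minimax risk is thus at least a constant times $\delta\asymp n^{-2(1+\gamma)/d}$. Since $d\ge3$, this exceeds $n^{-2/d-\gamma}$ for large $n$. ∎
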